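\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\MS}[1]{\mathrm{MAX}\textrm{-}#1\textrm{-}\mathrm{SAT}}
\newcommand{\MCSP}{\mathrm{MAX}\textrm{-}3\textrm{-}\mathrm{CSP}}
\newcommand{\MCUT}{\mathrm{MAX}\textrm{-}\mathrm{CUT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}

\begin{document}

\title{Beating Grover Search for Exact $\MS{3}$\\ via the Structure of Near-Optimal Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a bounded-error quantum algorithm that solves weighted $\MS{3}$ on $n$ variables exactly in time $O^\ast(2^{(1/2-c)n})$, where $c>0$ is a (very small) absolute constant. The number of clauses and their integer weights are arbitrary, and the clauses can be replaced by any constraints on at most three Boolean variables. To our knowledge, no such worst-case improvement over Grover search was known even for $\MCUT$. The algorithm needs no quantum random-access memory, but it uses exponentially many qubits. It rests on an inverse theorem: if the near-optimal assignments of a cubic polynomial have density at least $2^{-\tau n}$ for a small enough constant $\tau$, then there is a large product set all of whose points are near-optimal. This statement is false for polynomials of degree four.
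\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Background.}
Grover search finds an optimal assignment of a constraint satisfaction problem on $n$ Boolean variables in time\footnote{The notation $O^\ast(\cdot)$ hides factors polynomial in the length of the instance. Weights are written in binary.}
\begin{equation}\label{eq:grover}
O^\ast(2^{n/2})\,,
\end{equation}
without looking at the structure of the instance \cite{Grover,DH}. For deciding $k$-SAT it has long been known that structure helps, since amplitude amplification \cite{BHMT} applies to randomized algorithms such as that of Paturi, Pudl\'ak and Zane \cite{PPZ}. Whether the exponent in \cref{eq:grover} can be lowered for exact \emph{optimization}, on all instances, has to our knowledge remained open for $\MCUT$, $\MS{2}$ and $\MS{3}$.

\paragraph{Previous algorithms.}
The bound of \cref{eq:grover} has been beaten after relaxing the task in various ways. Buhrman, Gharibian, Landau, Le Gall, Schuch and Tamaki \cite{BuhrmanQ,BuhrmanC} relax exactness. They show that every instance has exponentially many near-optimal solutions, so that random sampling finds one sooner than exhaustive search would. Their saving in the exponent tends to zero with the approximation error.

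The short-path algorithms of Hastings \cite{Hastings} and of Dalzell, Pancotti, Campbell and Brand\~ao \cite{DPCB} are exact, but their saving depends on the instance. For general constraint satisfaction problems, the saving proved in \cite{DPCB} tends to zero when the optimum exceeds the value of a random assignment by a vanishing fraction of the total weight. The classical counterparts given by Le Gall and Tamaki \cite{LGT} also have instance-dependent savings. Further results concern random and semi-random instances \cite{Montanaro,DPCB,Semi}.

Classical algorithms have recently changed a great deal. Following the refutations of the Exponential Time Hypothesis \cite{ETHa,ETHb}, unweighted $\MS{k}$ with $O(n)$ clauses can be solved in time $2^{o(n)}$ \cite[Proposition~3.11]{Majdoddin}. By sampling clauses, the same holds for approximation with a fixed relative error. This leaves the exact solution of dense instances. There, Williams' bound $O^\ast(2^{\omega n/3})$ for $\MS{2}$ \cite{Williams}, where $\omega\ge2$ is the matrix multiplication exponent, has been joined by the bound $O(2^{0.99n})$ for $\MS{3}$ of Chan, Itakura, Ma and Yu \cite{CIMY} and the bound $O^\ast(2^{(1-\delta_k)n})$ for $\MS{k}$ of Alman, Li, Pant, Pratt and Williams \cite{ALPPW}. All such exponents that we know of exceed $1/2$. These algorithms compute sums with cancellations, and we know of no way to speed them up quadratically.

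\paragraph{Our results.}
An instance of weighted $\MCSP$ is a list of constraints with integer weights, each on at most three Boolean variables. The goal is to maximize the total weight of the satisfied constraints.

\begin{theorem}\label{th:main}
There are an absolute constant $c>0$ and a quantum algorithm running in time
\[
O^\ast\left(2^{\left(\frac12-c\right)n}\right)
\]
that finds with high probability an optimal assignment of any instance of weighted $\MCSP$ on $n$ variables.
\end{theorem}

This covers weighted $\MS{3}$, weighted $\MCUT$, and ground states of Ising models with arbitrary integer two-body and three-body couplings. Time counts classical steps and elementary quantum gates, and no quantum random-access memory is assumed. The result has three limitations. The constant $c$ is far too small to be of practical use. The number of qubits is exponential, although it can be made $O^\ast(2^{\gamma n})$ for any fixed $\gamma>0$ by decreasing $c$. Finally, we obtain nothing for constraints on four or more variables.

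Our starting point is a converse to the question studied in \cite{BuhrmanC}: what does an instance look like if it has \emph{very} many near-optimal assignments? Divide the variables into a constant number of blocks. We show that a dense set of near-optimal assignments forces a dense \emph{product} set of near-optimal assignments (\cref{th:inverse}). The reason is that a dense set contains many points together with all their blockwise reflections about some sparse center, and that the average of a cubic polynomial over these reflections has no interaction between blocks.

This applies to every instance, because we are free to call the best $2^{-\tau n}$ fraction of the assignments near-optimal. Sparse translates of the product set cover almost the entire cube. On each translate, and for a suitable choice of blocks, the degree of the interaction drops by one, up to a small error. Two rounds remove the interaction altogether. The outcome is an explicit family of product sets that contains every optimal assignment and, unless random sampling already succeeds, covers only an exponentially small part of the cube (\cref{th:containers}). The quantum algorithm searches this family.

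\paragraph{Relation with prior work.}
Our algorithm begins by running the sampling algorithm of \cite{BuhrmanC}. Playing an abundance of solutions against structure is an old idea, found for example in \cite{PPZ}. The closest inverse theorem that we know of concerns linear forms: Nederlof, Pawlewicz, Swennenhuis and W\k{e}grzycki \cite{NPSW}, and then Jain, Sah and Sawhney \cite{JSS}, showed that a linear form that is constant on a dense subset of the cube takes few values. The existence of nearly antipodal points in a dense set goes back to Kleitman \cite{Kleitman} and is used in Spencer's partial coloring method \cite{Spencer}. The final search in \cref{sec:SAT} is a simple case of Ambainis' search with variable times \cite{Ambainis}. \cref{th:containers} also yields a classical $O^\ast(2^{(1-\Omega(1))n})$-time algorithm, but in view of \cite{CIMY,ALPPW} we do not claim this as a contribution.

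%=====================================================================
\section{General Results for Cubic Polynomials}\label{sec:general}
%=====================================================================
This section is entirely classical. We divide $n=ms$ variables into $m$ \emph{blocks} of size $s$, put $\B=\{-1,1\}^s$, and write an assignment as $x=(x_1,\ldots,x_m)\in\B^m$. The \emph{density} $\mu(A)$ of a subset of $\B$ or of $\B^m$ is its measure under the uniform distribution. A \emph{box} is a set $C_1\times\cdots\times C_m$ with \emph{factors} $C_i\subseteq\B$.

A \emph{cubic polynomial} is a polynomial $f$ of degree at most three with integer coefficients. We write
\[
f^\ast=\max_{x\in\B^m}f(x)
\]
and call $f^\ast-f(x)$ the \emph{loss} of $x$. Every statement below is for $s$ sufficiently large in terms of the constant parameters, such as $m$. Running times are for a random-access machine, and $O^\ast(\cdot)$ hides factors polynomial in $s$ and in the bit length of the numbers in the input.

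Our first result is the inverse theorem.

\begin{theorem}\label{th:inverse}
For any integer $m\ge2$ and any $\rho>0$, there is $\tau>0$ with the following property. Let $f$ be a cubic polynomial on $\B^m$ and let $\Lambda\ge0$. If the assignments of loss at most $\Lambda$ have density at least $2^{-\tau s}$, then there is a box whose factors have density at least $2^{-\rho s}$ and whose points all have loss at most $2^m\Lambda$.
\end{theorem}

The degree bound cannot be relaxed, even when $\Lambda=0$. Take $m=2$, $s$ even and $f(x)=-\langle x_1,x_2\rangle^2$. The optimal assignments have density $\Omega(1/\sqrt s)$. The two factors of a box of optimal assignments span orthogonal subspaces of $\mathbb{R}^s$, and a subspace of dimension $d$ contains at most $2^d$ points of $\B$. Such a box therefore has density at most $2^{-s}$.

The algorithm uses the following result, which needs no assumption on the instance.

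\begin{theorem}\label{th:containers}
For any integer $r\ge3$, there are an integer $m\ge r$ and a constant $\alpha\in(0,1/4]$ with the following property. Let $n=ms$ and $Z=2^{n-(r-2)s}$. For every cubic polynomial $f$ on $\B^m$ and every integer $v\le f^\ast$, there are boxes $X_1,\ldots,X_Z$, possibly empty, such that:
\begin{enumerate}
\item[(i)] the factors of $X_z$ can be computed deterministically from $f$, $v$ and $z$ in time $O^\ast(2^{3s})$;
\item[(ii)] every optimal assignment belongs to one of the boxes;
\item[(iii)] $\displaystyle\sum_{z=1}^Z|X_z|\le 2^{(1-\alpha)n}+\bigl|\{x\in\B^m: f(x)\ge 2v-f^\ast\}\bigr|$.
\end{enumerate}
\end{theorem}

The proofs rely on three lemmas. The first is a standard form of concentration of measure.

\begin{lemma}\label{lem:conc}
If every point of $X\subseteq\B$ is at Hamming distance at least $d\ge 0$ from every point of $Y\subseteq\B$, then $\mu(X)\mu(Y)\le2^{-d^2/s}$.
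\end{lemma}
\begin{proof}
We may assume that $X$ is nonempty. Let $a$ be the expected distance from a uniform point to $X$. The bounded differences inequality \cite{McDiarmid} says that this distance is at most $a-t$ with probability at most $e^{-2t^2/s}$, and likewise for being at least $a+t$. Thus $\mu(X)\le e^{-2a^2/s}$, which suffices if $a\ge d$. Otherwise we also have $\mu(Y)\le e^{-2(d-a)^2/s}$, and $2a^2+2(d-a)^2\ge d^2$.
\end{proof}

A function on $\B^m$ is \emph{separable} if it has the form $\sum_i\varphi_i(x_i)$. It has \emph{type $d$} if it has the form
\begin{equation}\label{eq:type}
q(x)=g(x)+\sum_{i=1}^m\varphi_i(x_i)\,,
\end{equation}
where $g$ is a polynomial of degree at most $d$ with integer coefficients and the functions $\varphi_i\colon\B\to\mathbb{Z}$ are arbitrary. Such a function is given by the coefficients of $g$ and the tables of the $\varphi_i$. Functions of type $1$ are separable.

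A \emph{center} is a tuple $p=(p_1,\ldots,p_m)$ with $p_i\in\{-1,0,1\}^s$. Let $Q(p_i)$ be the set of all $u\in\B$ that agree with $p_i$ wherever $p_i$ is nonzero. The \emph{reflection} $u\mapsto 2p_i-u$ maps $Q(p_i)$ to itself. For $x\in\prod_iQ(p_i)$, define
\[
\bar q_p(x)=\E_{\sigma}\; q\bigl(p_1+\sigma_1(x_1-p_1),\ldots,p_m+\sigma_m(x_m-p_m)\bigr),
\]
where $\sigma$ is uniform in $\{-1,1\}^m$. This is the average of $q$ over the $2^m$ reflections of $x$.

Suppose that $q$ has type $3$, and expand $g(p+y)$ as a polynomial in $y$. A monomial survives the averaging only if its degree in every block is even. As its total degree is at most three, it is then either constant or of degree two in a single block. Let $g_i(y_i)$ be the sum of the terms of degree two that involve only block $i$. We obtain the key identity
\begin{equation}\label{eq:additive}
\bar q_p(x)=g(p)+\sum_{i=1}^m\Phi_i(x_i),
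\qquad\text{where}\quad
\Phi_i(u)=g_i(u-p_i)+\frac{\varphi_i(u)+\varphi_i(2p_i-u)}{2}\,.
\end{equation}
Each $\Phi_i$ is invariant under the reflection.

Let $H(\cdot)$ be the binary entropy function and put $\beta(\kappa)=H(\kappa)+2\kappa$, so that $\beta(\kappa)\to0$ as $\kappa\to0$. For $\kappa\le1/2$, at most $2^{(H(\kappa)+\kappa)s}$ vectors in $\{-1,0,1\}^s$ have at most $\kappa s$ nonzero entries.

\begin{lemma}\label{lem:box}
For any integer $m\ge2$ and any $\rho>0$, there are $\tau>0$ and an $O^\ast(2^{2s})$-time algorithm with the following behavior. Given a nonempty box $C\subseteq\B^m$ and a function $q$ of type $3$, it outputs a center $p$ and a box $U$ whose factors $U_i\subseteq Q(p_i)$ are closed under reflection and have density at least $2^{-\rho s}$. Write $q^\ast=\max_{x\in C}q(x)$. For every $\Lambda\ge0$ such that
\begin{equation}\label{eq:dense}
\mu\bigl(\{x\in C:q(x)\ge q^\ast-\Lambda\}\bigr)\ge2^{-\tau s},
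\end{equation}
we have $U\subseteq C$ and $\bar q_p(x)\ge q^\ast-\Lambda$ for all $x\in U$.
\end{lemma}
\begin{proof}
Choose $\kappa_m\in(0,1/2]$ with $\beta(\kappa_m)\le\min\{\rho/2,1/m\}$. Then, for $i=m-1,\ldots,1$, choose $\kappa_i\in(0,\kappa_{i+1}]$ with $\beta(\kappa_i)\le\kappa_{i+1}^2/3$. Put $\tau=\kappa_1^2/3$ and $M=\lceil2^{(1-\rho)s}\rceil$.

The algorithm examines all centers in which every $p_i$ has at most $\kappa_ms$ nonzero entries. There are at most $2^s$ of them. For each one it computes the sets
\[
D_i=\{u\in Q(p_i): u\in C_i\text{ and }2p_i-u\in C_i\}.
\]
Call $p$ \emph{admissible} if $|D_i|\ge M$ for all $i$. In this case let $\theta_i$ be the $M$-th largest value of $\Phi_i$ on $D_i$, counted with multiplicity, and define the \emph{score} of $p$ as $g(p)+\sum_i\theta_i$. The algorithm outputs an admissible center of maximum score, with
\[
U_i=\{u\in D_i:\Phi_i(u)\ge\theta_i\}.
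\]
Then $U\subseteq C$, and by \cref{eq:additive} the function $\bar q_p$ is at least the score everywhere on $U$. If no center is admissible, it outputs $p=0$ and $U=\B^m$. It remains to show that \cref{eq:dense} implies the existence of an admissible center of score at least $q^\ast-\Lambda$.

Let $A_0$ be the set in \cref{eq:dense}. We choose $p_1,\ldots,p_m$ and sets $A_0\supseteq A_1\supseteq\cdots\supseteq A_m$ so that $A_i$ is closed under the reflections in the blocks $1,\ldots,i$ and, for $i\ge1$,
\[
\mu(A_i)\ge2^{-\beta(\kappa_i)s}.
\]
Suppose that $A_{i-1}$ has been chosen. By the choice of parameters, $\mu(A_{i-1})\ge2^{-\kappa_i^2s/3}$. Call two points of $A_{i-1}$ \emph{partners} if they are equal outside block $i$ and agree on at most $\kappa_is$ coordinates of block $i$. Fix the other blocks, and let $Y\subseteq\B$ be the set of values of block $i$ that give a point of $A_{i-1}$ with no partner. The sets $Y$ and $-Y$ are at distance more than $\kappa_is$, so $\mu(Y)\le2^{-\kappa_i^2s/2}$ by \cref{lem:conc}. Hence at least half of the points of $A_{i-1}$ have a partner.

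If $x$ and $x'$ are partners, then $(x_i+x_i')/2$ has at most $\kappa_is$ nonzero entries, and the reflection about this vector exchanges $x_i$ and $x_i'$. By the pigeonhole principle, there is such a vector $p_i$ for which
\[
A_i=\{x\in A_{i-1}: x_i\in Q(p_i)\text{ and reflecting block $i$ of $x$ gives a point of }A_{i-1}\}
\]
has density at least $\frac12\cdot2^{-(\kappa_i^2/3+H(\kappa_i)+\kappa_i)s}\ge2^{-\beta(\kappa_i)s}$. Reflections in different blocks commute, so $A_i$ has the required closure property.

We now have $A_m\subseteq\prod_iD_i$ and $\mu(A_m)\ge2^{-\rho s/2}>m2^{-\rho s}$. In particular, $p$ is admissible. For each $i$, the set of $u\in D_i$ with $\Phi_i(u)>\theta_i$ has at most $M-1$ elements, and thus density less than $2^{-\rho s}$. Some $x\in A_m$ therefore satisfies $\Phi_i(x_i)\le\theta_i$ for all $i$. The score of $p$ is at least $\bar q_p(x)$. This is at least $q^\ast-\Lambda$, because all reflections of $x$ lie in $A_0$.
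\end{proof}

\begin{proof}[Proof of \cref{th:inverse}]
Apply \cref{lem:box} with $C=\B^m$ and $q=f$. For $x\in U$, the losses of the $2^m$ reflections of $x$ are nonnegative and have average at most $\Lambda$. One of these reflections is $x$ itself.
\end{proof}

The next lemma lowers the type of a function by one. Property (b) says that the error $\delta$ is small compared with the loss of all but an exponentially small fraction of the assignments.

\begin{lemma}\label{lem:reduce}
For any integer $r\ge3$ and any $\eta,\nu>0$, there are an integer $m\ge r$, a constant $\tau\in(0,1]$ and an $O^\ast(2^{3s})$-time algorithm with the following behavior. Its input is a nonempty box $C\subseteq\B^m$ and a function $q$ of type $d\in\{2,3\}$. It outputs a set $S$ of $r$ blocks, a number $\delta\ge0$ and, for each $i\in S$, a partition of $\B$ into at most $2^{\nu s}$ \emph{cells}. One cell of each partition, possibly empty, is called \emph{exceptional} and has density at most $2^{-\tau s}$. Moreover:
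\begin{enumerate}
\item[(a)] Given an assignment $w$ to the blocks outside $S$ and a non-exceptional cell for each $i\in S$, one can compute in time $O^\ast(2^{3s})$ a function $q'$ of type $d-1$ on $\B^S$ such that $|q(u,w)-q'(u)|\le\delta$ for all $u$ in the product of these cells.
\item[(b)] With $q^\ast=\max_{x\in C}q(x)$, the set $\{x\in C:q^\ast-q(x)<\delta/\eta\}$ has density less than $2^{-\tau s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\kappa\in(0,1/2]$ with $\beta(\kappa)\le\nu$, and put
\[
\rho=\frac{\kappa^2}{2},\qquad L=\left\lceil\left(\frac{8e^6r^32^r}{\eta}\right)^2\right\rceil,\qquad m=rL.
\]
Let $\tau$ be given by \cref{lem:box} for $m$ and $\rho$, decreased if necessary so that $\tau\le\rho$. Run the algorithm of that lemma to obtain $p$ and $U$. Write $q$ as in \cref{eq:type}, fix a point $a\in U$, and divide the blocks into groups $S_1,\ldots,S_L$ of size $r$.

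\emph{Choice of $S$ and $\delta$.}
Let $h_j$ be the polynomial in the blocks of $S_j$ obtained from $g$ by substituting $p_i$ for each block $i\notin S_j$. For $I\subseteq S_j$, define the mixed difference
\[
\Delta_{j,I}(u)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,h_j(u_J,a_{S_j\setminus J}),
\]
which depends only on the blocks in $I$. By M\"obius inversion, $h_j=\sum_{I\subseteq S_j}\Delta_{j,I}$. Each monomial of $h_j$ involves at most three blocks, so $\Delta_{j,I}=0$ when $|I|\ge4$. Put
\[
\psi_j=\sum_{|I|\le1}\Delta_{j,I},\qquad
\delta_j=\sum_{|I|\in\{2,3\}}\;\max_{u\in\prod_{i\in I}U_i}|\Delta_{j,I}(u)|\,.
\]
The polynomial $\psi_j$ is separable, and
\begin{equation}\label{eq:flat}
|h_j(u)-\psi_j(u)|\le\delta_j\qquad\text{for all }u\in\prod_{i\in S_j}U_i\,.
\end{equation}
All the $\delta_j$ can be computed in time $O^\ast(2^{3s})$. We choose $j$ minimizing $\delta_j$, and set $S=S_j$, $\delta=\delta_j$, $h=h_j$ and $\psi=\psi_j$.

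\emph{The cells.}
For $i\in S$, the exceptional cell consists of the points at distance more than $\kappa s$ from $U_i$. By \cref{lem:conc}, its density is at most $2^{-(\kappa^2-\rho)s}=2^{-\rho s}\le2^{-\tau s}$. Every other $u\in\B$ receives the label $u-u'$, where $u'$ is the lexicographically first point of $U_i$ nearest to $u$. Points with the same label form a cell. A label is a vector in $\{-2,0,2\}^s$ with at most $\kappa s$ nonzero entries, so there are at most $1+2^{(H(\kappa)+\kappa)s}\le2^{\nu s}$ cells. They can be computed in time $O^\ast(2^{2s})$.

\emph{Proof of (a).}
Let $t=(t_i)_{i\in S}$ be the labels of the given cells, and define
\[
q'(u)=\bigl[g(u,w)-h(u-t)\bigr]+\psi(u-t)+\sum_{i\in S}\varphi_i(u_i)+\sum_{i\notin S}\varphi_i(w_i).
\]
As polynomials in $u$, both $g(u,w)$ and $h(u-t)$ have degree at most $d$. They have the same part of degree $d$, namely the sum of the terms of $g$ of degree $d$ that involve only blocks of $S$. The bracket thus has degree at most $d-1$. The other terms are separable, so $q'$ has type $d-1$. If $u$ lies in the product of the cells, then $u-t\in\prod_{i\in S}U_i$, and \cref{eq:flat} gives
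\[
|q(u,w)-q'(u)|=|h(u-t)-\psi(u-t)|\le\delta\,.
\]

\emph{Proof of (b).}
Suppose that the set in (b) has density at least $2^{-\tau s}$, and let $\Lambda<\delta/\eta$ be the largest value of $q^\ast-q$ on it. By \cref{lem:box}, we have $U\subseteq C$ and $\bar q_p\ge q^\ast-\Lambda$ on $U$.

The sum defining $\delta_j$ has at most $r^3$ terms. Since $U$ is a box and the groups are disjoint, there are a single point $b\in U$ and sets $I_j\subseteq S_j$ of size two or three such that
\begin{equation}\label{eq:witness}
|\Delta_{j,I_j}(b)|\ge\delta_j/r^3\qquad\text{for all }j\,.
\end{equation}
Take $2m$ independent uniform signs $\xi_i,\sigma_i$, and define a random assignment $x$ by
\[
x_i=p_i+\sigma_i\left(\frac{1+\xi_i}{2}\,a_i+\frac{1-\xi_i}{2}\,b_i-p_i\right).
\]
Let $G(\xi,\sigma)=q^\ast-q(x)$. We have $G\ge0$, because $x\in U\subseteq C$. Averaging first over $\sigma$ shows that $\E G\le\Lambda$. As a function of the signs, $G$ has degree at most six. By hypercontractivity, any function $F$ of degree at most $k$ on a Boolean cube satisfies $\|F\|_2\le e^k\|F\|_1$ \cite[Theorem~9.22]{ODonnell}. Hence $\|G\|_2\le e^6\Lambda$.

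Let $G_j$ be the conditional expectation of $G-\E G$ given the $2r$ signs of the blocks in $S_j$. The functions $G_j$ are made of disjoint sets of Fourier terms of $G$, so $\sum_j\|G_j\|_2^2\le\|G\|_2^2$. Since $G_j$ depends on only $2r$ signs, there is a $j$ with
\begin{equation}\label{eq:small}
\|G_j\|_\infty\le2^r\|G_j\|_2\le\frac{2^re^6\Lambda}{\sqrt L}\,.
\end{equation}

To compute $G_j$, expand $g(x)$ in $y=x-p$ and average over the signs outside $S_j$. The terms that involve only blocks of $S_j$ add up to $h_j(x_{S_j})$. Any other term that survives has degree at least two outside $S_j$, and therefore degree at most one inside $S_j$. It follows that $G_j$ equals $-h_j(x_{S_j})$ plus a separable function of $x_{S_j}$. A mixed difference over two or more blocks vanishes on separable functions. Thus $\Delta_{j,I_j}(b)$ is a signed sum of at most eight values of $G_j$, taken at points where all $\sigma_i$ equal $1$. Combining \cref{eq:witness,eq:small}, we get
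\[
\delta\le\delta_j\le8r^3\|G_j\|_\infty\le\frac{8e^6r^32^r}{\sqrt L}\,\Lambda\le\eta\Lambda<\delta,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of \cref{th:containers}]
We apply \cref{lem:reduce} twice, both times with $\eta=1/(8r+10)$. The parameters of the second application are fixed first. Let $m_2,\tau_2$ be given by the lemma for $r$ and $\nu=1/r$. Let $m_1,\tau_1$ be given by the lemma with $m_2$ in place of $r$ and with $\nu=\tau_2/(2m_2)$. Put $m=m_1$.

\emph{A partition of the cube.}
Apply the lemma to $f$ and the box $\B^m$, with $d=3$. We obtain a set $S_1$ of $m_2$ blocks and an error $\delta_1$. Fixing an assignment outside $S_1$ and a cell for each block of $S_1$ partitions the cube into at most
\begin{equation}\label{eq:coarse}
2^{n-m_2s}\cdot2^{\tau_2s/2}
\end{equation}
\emph{coarse boxes}. A coarse box that uses an exceptional cell is called exceptional and is not divided further.

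View any other nonempty coarse box as a box $C\subseteq\B^{S_1}$. By (a), there is a function $q$ of type $2$ with $|f-q|\le\delta_1$ on $C$. Apply the lemma to $q$ and $C$, with $d=2$. We obtain a set $S_2\subseteq S_1$ of $r$ blocks and an error $\delta_2$, both depending on the coarse box. Fixing the blocks of $S_1\setminus S_2$ and a cell for each block of $S_2$ divides $C$ into at most $2^{(m_2-r)s}\cdot2^s$ \emph{fine boxes}. Again, those that use an exceptional cell are called exceptional. On every other fine box $B$, property (a) gives a separable function $\ell(x)=\sum_{i\in S_2}\ell_i(x_i)$ with
\[
|f(x)-\ell(x)|\le\delta:=\delta_1+\delta_2\qquad\text{for all }x\in B.
\]

The exceptional coarse boxes and the fine boxes partition the cube. A part is specified by $n-rs$ bits for the fixed blocks and at most $s$ bits for each of the two tuples of cells. We use this description as its index $z$, padded with zeros for an exceptional coarse box. Indices that describe no nonempty part get $X_z=\emptyset$.

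\emph{The boxes $X_z$.}
Let $B$ be the part with index $z$. If $B$ is exceptional, put $X_z=B$. Otherwise let $\ell_i^\ast$ be the maximum of $\ell_i$ on the factor $B_i$, so that $\ell^\ast=\sum_i\ell_i^\ast$ is the maximum of $\ell$ on $B$. Put $X_z=\emptyset$ if $\ell^\ast+\delta<v$, and otherwise
\[
X_z=\{x\in B:\ell_i(x_i)\ge\ell_i^\ast-2\delta\text{ for all }i\in S_2\}.
\]
This is a box. Computing it takes two runs of the algorithm of \cref{lem:reduce}, two uses of (a), and a scan of the tables. This proves (i).

Let $x$ be an optimal assignment in a non-exceptional part $B$. Then
\[
f^\ast-\delta\le\ell(x)\le\ell^\ast\le f^\ast+\delta.
\]
Hence $\ell^\ast+\delta\ge f^\ast\ge v$, and the nonnegative numbers $\ell_i^\ast-\ell_i(x_i)$ have sum at most $2\delta$. So $x\in X_z$, which proves (ii).

\emph{Total size.}
The boxes $X_z$ are disjoint. The exceptional coarse boxes contain at most $m_22^{n-\tau_1s}$ points in total. Inside one coarse box, the exceptional fine boxes contain at most $r2^{(m_2-\tau_2)s}$ points. By \cref{eq:coarse}, they contain at most $r2^{n-\tau_2s/2}$ points in total.

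Now let $x\in X_z$ lie in a non-exceptional part. Then
\[
f(x)\ge\ell^\ast-2r\delta-\delta\ge v-(2r+2)\delta.
\]
Suppose that $x$ is not counted by the last term of (iii), that is, $f^\ast-v<(f^\ast-f(x))/2$. The two inequalities give
\[
f^\ast-f(x)<(4r+4)\delta\,.
\]
If $\delta_1\ge\delta_2$, then $f^\ast-f(x)<\delta_1/\eta$. By (b) for the first application, there are fewer than $2^{n-\tau_1s}$ such points. If $\delta_1<\delta_2$, consider the coarse box $C$ containing $x$ and its function $q$. We have
\[
\max_{y\in C}q(y)-q(x)\le f^\ast-f(x)+2\delta_1<(8r+10)\delta_2=\delta_2/\eta\,.
\]
By (b) for the second application, $C$ contains fewer than $2^{(m_2-\tau_2)s}$ such points. By \cref{eq:coarse}, there are at most $2^{n-\tau_2s/2}$ of them in total.

The sum of these four bounds is
\[
(m_2+1)2^{n-\tau_1s}+(r+1)2^{n-\tau_2s/2}.
\]
This proves (iii) with $\alpha=\min\{\tau_1,\tau_2\}/(4m)$.
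\end{proof}

%=====================================================================
\section{Application to \texorpdfstring{$\MS{3}$}{MAX-3-SAT}}\label{sec:SAT}
%=====================================================================
We now derive \cref{th:main} from \cref{th:containers}. Encode truth values by $\pm1$. The Fourier coefficients of a constraint on at most three variables are multiples of $1/8$, so eight times the weight of the satisfied constraints is a cubic polynomial $f$. It is enough to maximize an arbitrary cubic polynomial. Let $W$ be the sum of the absolute values of its coefficients.

We use amplitude amplification in the following form \cite{BBHT,BHMT}. Consider a quantum circuit with at most $T$ gates and a read-only classical input, together with a classical test of its output that has at most $T$ gates. For any $\epsilon>0$ there is a circuit with $O(T/\sqrt\epsilon)$ gates whose output passes the test with probability at least $1/2$, on every input for which the original output does so with probability at least $\epsilon$. The distribution of the output conditioned on passing is unchanged, and the iterations reuse their workspace. Measurements can be deferred, so this construction can be nested.

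Without quantum random-access memory, reading one entry from a list of length $2^s$ costs about $2^s$ gates. Paying this in every iteration would cancel our saving. The product structure of a box lets us pay it rarely.

\begin{lemma}\label{lem:search}
Fix an integer $m$ and a constant $\gamma>0$. Let $a_1,\ldots,a_m\in\{0,\ldots,s\}$ and $A=\sum_ia_i$. For every cubic polynomial $f$ and integer $v'$, there is a quantum circuit with
\[
O^\ast\left(2^{A/2+\gamma s}+2^{3s}\right)
\]
gates that takes as input $m$ lists of points of $\B$, of lengths $2^{a_1},\ldots,2^{a_m}$. If their product contains an assignment of value at least $v'$, the circuit outputs such an assignment with probability at least $1/2$.
\end{lemma}
\begin{proof}
Choose a constant integer $J\ge1$ with $2^{-J}\le\gamma$. Put $b_j=\lceil s/2^j\rceil$ for $0\le j\le J$ and $b_{J+1}=0$, and let $A_j=\sum_i\min\{a_i,b_j\}$. We construct a circuit $\mathcal{S}_j$ with $T_j$ gates that performs the task for lists of lengths $2^{\min\{a_i,b_j\}}$. The required circuit is $\mathcal{S}_0$.

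The circuit $\mathcal{S}_{J+1}$ outputs the only assignment available. For $j\le J$, cut the $i$-th list into segments of length $2^{\min\{a_i,b_{j+1}\}}$. Choose one segment of each list uniformly at random, copy the chosen segments into fresh registers, and run $\mathcal{S}_{j+1}$ on them. There are $2^{A_j-A_{j+1}}$ choices. Copying takes $O^\ast(2^{b_j})$ gates, with one controlled copy for each list entry. We obtain $\mathcal{S}_j$ by amplifying this procedure, with the test $f(x)\ge v'$. Thus
\[
T_j=O^\ast\left(2^{(A_j-A_{j+1})/2}\left(2^{b_j}+T_{j+1}\right)\right).
\]
Since $J$ is a constant and $A_0=A$, this gives
\[
T_0=O^\ast\Biggl(\sum_{j=0}^J2^{(A-A_{j+1})/2+b_j}\Biggr).
\]
The term with $j=J$ is $O(2^{A/2+\gamma s})$. Let $j<J$. If at least four of the $a_i$ exceed $b_{j+1}$, then $A_{j+1}\ge4b_{j+1}\ge2b_j$, and the term is at most $2^{A/2}$. Otherwise $A-A_{j+1}\le3s$, and the term is at most $2^{5s/2}$.
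\end{proof}

\begin{proof}[Proof of \cref{th:main}]
Boolean circuits simulate random-access machines with a fixed polynomial overhead. There is thus an absolute integer $K\ge3$ such that, for every $r$, the algorithm of \cref{th:containers}(i) has reversible circuits that can be constructed in time $O^\ast(2^{Ks})$. Take $r=2K+4$, and let $m$ and $\alpha$ be given by the theorem. After adding fewer than $m$ dummy variables, we can write $n=ms$. Instances of bounded size are solved by exhaustive search. The choice of $r$ ensures that
\begin{equation}\label{eq:Z}
\sqrt Z\cdot2^{Ks}\le2^{n/2-s}.
\end{equation}

\emph{Choosing $v$.}
Sample $\lceil n2^{\alpha n}\rceil$ uniform assignments and let $\lambda$ be the largest value found. With probability at least $1-e^{-n}$, one of the samples is among the $\lceil2^{(1-\alpha)n}\rceil$ best assignments, with ties broken in a fixed way. In that case at most $2^{(1-\alpha)n}$ assignments have value greater than $\lambda$. We assume this from now on.

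We run the rest of the algorithm for every $v=\lambda+2^j$ with $1\le2^j\le2W$, and at the end output the best assignment seen. All circuits will have a size fixed in advance, so unsuitable values of $v$ do no harm. If $\lambda=f^\ast$, there is nothing to prove. Otherwise consider the $j$ with $2^j\le f^\ast-\lambda<2^{j+1}$. Then $v\le f^\ast$ and $2v-f^\ast>\lambda$. By \cref{th:containers}, the boxes $X_z$ contain every optimal assignment and satisfy
\begin{equation}\label{eq:total}
\sum_z|X_z|\le2^{(1-\alpha)n+1}.
\end{equation}

\emph{Searching the boxes.}
Given an integer $v'\le f^\ast$, we show how to find an assignment of value at least $v'$ with probability at least $1/2$. The \emph{profile} of a nonempty box is the vector $a$ for which the $i$-th factor has size in $(2^{a_i-1},2^{a_i}]$. Let $N_a$ be the number of indices $z$ such that $X_z$ has profile $a$, and write $A=\sum_ia_i$. By \cref{eq:total},
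\begin{equation}\label{eq:Na}
N_a\le\min\left\{Z,\;2^{(1-\alpha)n+1+m-A}\right\}.
\end{equation}
For each of the $(s+1)^m$ profiles $a$, and each power of two $N\ge1$ not exceeding the right-hand side of \cref{eq:Na}, consider the following procedure.
\begin{enumerate}
\item Starting from a uniform index, use amplitude amplification with $\epsilon=N/Z$ to look for $z$ such that $X_z$ has profile $a$.
\item If this succeeds, compute the factors of $X_z$, pad them to lengths $2^{a_i}$ by repeating entries, and run the circuit of \cref{lem:search} with $\gamma=\alpha m/4$.
\end{enumerate}
This procedure uses $O^\ast\bigl(\sqrt{Z/N}\cdot2^{Ks}+2^{A/2+\alpha n/4}\bigr)$ gates. We amplify it with $\epsilon=1/(8N)$ and the test $f(x)\ge v'$. By \cref{eq:Z,eq:Na}, the resulting number of gates is
\[
O^\ast\left(\sqrt Z\cdot2^{Ks}+\sqrt{N2^A}\cdot2^{\alpha n/4}\right)
=O^\ast\left(2^{n/2-s}+2^{n/2-\alpha n/4}\right).
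\]

Let $a$ be the profile of a box containing an optimal assignment, and let $N$ be the power of two with $N\le N_a<2N$. Step 1 succeeds with probability at least $1/2$, and then returns a uniform index among the $N_a$ candidates. The procedure therefore finds an assignment of value at least $v'$ with probability at least $1/(4N_a)\ge1/(8N)$. Its amplified version does so with probability at least $1/2$, as required.

Finally, we perform a binary search over $v'\in[-W,W]$. We repeat each search polynomially many times and check every returned assignment. With high probability this finds an optimal assignment. Since $\alpha\le1/4$, the initial sampling takes time $O^\ast(2^{n/4})$. The theorem follows with $c=\min\{1/m,\alpha/4\}$.
\end{proof}

The algorithm uses $O^\ast(2^{Ks})$ qubits. The proof works for every $r\ge2K+4$, and $s\le n/r$. Taking $r$ large gives the bound on the number of qubits stated in \cref{sec:intro}.

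Because the weights are unrestricted, linear equality constraints can be added at no cost. This covers, for instance, weighted minimum bisection.

\begin{corollary}
Let $f$ be a cubic polynomial in $n$ variables, and let $Mx=b$ be a system of linear equations with integer coefficients. There is a quantum algorithm running in time $O^\ast(2^{(1/2-c)n})$ that with high probability maximizes $f$ over the solutions in $\{-1,1\}^n$, or reports that there are none.
\end{corollary}
\begin{proof}
Maximize the cubic polynomial $f(x)-(2W+1)\|Mx-b\|^2$. Its value is at least $-W$ at every solution and less than $-W$ at every other assignment.
\end{proof}

\end{document}
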